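# A Short Proof of the Global and Local Adaptivity of BlockShrink

Claude

*Autonomous unpublished manuscript*

### Abstract

BlockShrink keeps or discards empirical wavelet coefficients in blocks of length $\log n$, with thresholding constant $4.5052\ldots$. In equispaced Gaussian regression with known noise level and periodized Coiflets of order $D$, Cai's adaptivity theorems give two risk bounds for each smoothness $0<\alpha\le D$. The integrated risk is $O(n^{-2\alpha/(1+2\alpha)})$ over the inhomogeneous classes of Hall, Kerkyacharian and Picard. For bounded, right-continuous wavelets, the risk at a point is $O((\log n/n)^{2\alpha/(1+2\alpha)})$ over local Hölder classes.

We give a short, self-contained proof of both bounds, with the same block length and threshold. Its probabilistic part consists of the triangle inequality and one central Gaussian integral. Separately, we derive Cai's block oracle inequality, with its constants, in a few lines.

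**Keywords:** Block thresholding; Global adaptivity; Local adaptivity; Nonparametric regression; Oracle inequality; Wavelets.

**AMS Subject Classification:** Primary 62G08, Secondary 62G20.

## 1 Introduction

Suppose that an unknown function $f$ is observed through

$$y_i=f(i/n)+\epsilon z_i,\qquad i=1,\dots,n=2^J, \tag{1}$$

where $\epsilon>0$ is known and the $z_i$ are independent $N(0,1)$ variables. An estimator $\hat f$ has a global risk $E\|\hat f-f\|_2^2$, with the norm of $L_2[0,1]$, and a local risk $E(\hat f(x_0)-f(x_0))^2$.

Hall, Kerkyacharian and Picard (1998, 1999) showed that thresholding wavelet coefficients in blocks removes the logarithmic factor that term-by-term thresholding incurs in the global risk. Cai (1999a; see also 2002) proposed *BlockShrink*, which has block length $L=\log n$ and thresholding constant $\lambda_*=4.5052\ldots$. His main result, Theorems 4 and 5 of Cai (1999a), is that this estimator attains the optimal adaptive rate under both risks.

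Cai's proof rests on an oracle inequality for one block. To obtain it he differentiates a truncated noncentral $\chi^2$ moment in the noncentrality parameter. He then bounds the derivative using two representations of the noncentral density, Stirling's formula and numerical estimates. For the James–Stein block rule, Cai (1999b) could use Stein's unbiased risk estimate, but that formula does not apply to a discontinuous rule.

A more elementary approach separates blocks with large signal from blocks with small signal. It is used by Hall, Kerkyacharian and Picard (1998, 1999) and by Chesneau (2008), with a sufficiently large thresholding constant. In the same spirit, Chesneau, Fadili and Starck (2008) study the James–Stein rule by comparing the noise energy of a block with a quarter of the threshold. For BlockShrink that comparison is too weak: it yields a tail bound $n^{-a}$ with $a<0.004$, while exponents arbitrarily close to 1 are needed.

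These arguments are the closest to ours, and we borrow their separation of large and small blocks. Three observations turn it into a short proof of the full result.

1. *The point of separation is free.* The constant $\lambda_*$ gives tail exponent 1, while the required exponent $2\alpha/(1+2\alpha)$ is strictly smaller. A small signal can be absorbed in this gap by the triangle inequality, so no noncentral distribution appears.
2. *The noise can be bounded one coordinate at a time.* This gives one inequality for any subset of a block. The whole block gives the global theorem, and a single coefficient gives the local theorem.
3. *The discrete transform annihilates sampled polynomials.* The means of the empirical coefficients can therefore be bounded directly. The true wavelet coefficients of $f$, and the errors made in approximating each of them, are never needed.

The tools are classical. The exponential bound is Chernoff's, and the polynomial reproduction property of Coiflets is standard (Daubechies, 1992). Wavelet transforms of sampled functions are studied by Donoho and Johnstone (1999). For local risk bounds for the James–Stein block rule, including bounds for single coefficients, see Cai and Low (2005).

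Section 2 defines the estimator, Section 3 states the theorems, and Section 4 contains remarks. Section 5 gives the proofs. Its last subsection proves Cai's oracle inequality, which the theorems no longer require.

## 2 Wavelet Thresholding

### 2.1 Wavelets

Let $\phi$ and $\psi$ be the compactly supported father and mother wavelets of an orthonormal multiresolution analysis. We assume throughout that they are Coiflets of order $D$:

$$\int\phi=1,\qquad \int x^l\phi(x)\,dx=0\quad(0<l<D),\qquad \int x^l\psi(x)\,dx=0\quad(0\le l<D).$$

The supports are normalized as follows. For integers $c\le 0<c+N$, the interval $[c,c+N]$ is the smallest closed interval containing the support of $\phi$, and it also contains the support of $\psi$. Cai's Theorem 4 takes $c=0$, while the usual Coiflets have $c<0$. The functions $\phi_{jk}(x)=2^{j/2}\phi(2^jx-k)$ and $\psi_{jk}(x)=2^{j/2}\psi(2^jx-k)$ are then supported in

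$$I_{jk}=[\,2^{-j}(k+c),\ 2^{-j}(k+c+N)\,].$$

We use their periodizations $\phi^\circ_{jk}$ and $\psi^\circ_{jk}$ on $[0,1]$. Accordingly, $f$ is extended from $(0,1]$ with period 1, and coefficients at level $j$ are indexed modulo $2^j$.

### 2.2 The BlockShrink Estimator

Fix a coarsest level $j_0$, let $J>j_0$, and put $\sigma=\epsilon/\sqrt n$. The discrete wavelet transform of $(n^{-1/2}y_i)$ lists the wavelet coefficients of $\sum_{i=1}^n n^{-1/2}y_i\phi^\circ_{Ji}$. The mean of this random function is

$$f_n(x)=\sum_{i\in\mathbb Z}f(i/n)\,\phi(nx-i). \tag{2}$$

Since the transform is orthogonal, the empirical coefficients are independent, with

$$\tilde\xi_k\sim N(\xi_k,\sigma^2),\qquad \tilde y_{jk}\sim N(\theta_{jk},\sigma^2)\quad(j_0\le j<J).$$

Here $\xi_k=\langle f_n,\phi^\circ_{j_0k}\rangle$ and $\theta_{jk}=\langle f_n,\psi^\circ_{jk}\rangle$ are the coefficients of $f_n$, not of $f$.

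The function

$$\kappa(\lambda)=\tfrac12(\lambda-1-\log\lambda)$$

increases continuously from $0$ to $\infty$ on $[1,\infty)$. Define $\lambda_*=4.5052\ldots$ by $\kappa(\lambda_*)=1$, and let $L$ be a positive integer with $|L-\log n|\le1$. Divide each level into blocks $B$ of $L$ consecutive indices, the last block being possibly shorter. For $k\in B$ set

$$\hat\theta_{jk}=\tilde y_{jk}\,\mathbf 1\Big\{\sum_{l\in B}\tilde y_{jl}^2>\lambda_*L\sigma^2\Big\}.$$

The BlockShrink estimator is

$$\hat f=\sum_{k=1}^{2^{j_0}}\tilde\xi_k\,\phi^\circ_{j_0k}+\sum_{j=j_0}^{J-1}\sum_{k=1}^{2^j}\hat\theta_{jk}\,\psi^\circ_{jk}.$$

The estimates $\hat f_i$ of the values $f(i/n)$ come from the inverse transform, that is, from writing $\hat f=\sum_{i=1}^n n^{-1/2}\hat f_i\,\phi^\circ_{Ji}$. Thus

$$\frac1n\sum_{i=1}^n\big(\hat f_i-f(i/n)\big)^2=\|\hat f-f_n\|_2^2. \tag{3}$$

## 3 The Optimality of BlockShrink

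All statements refer to model (1) and the setting of Section 2. The letter $C$ denotes a constant that may depend on $\epsilon$, $j_0$, the wavelets and the parameters of the function class, but not on $f$ or $n$.

### 3.1 The Function Classes

For an interval $I$, let

$$\omega(I)=\inf_{\deg p<D}\ \sup_{x\in I}|f(x)-p(x)|$$

be the error of best polynomial approximation to $f$ on $I$.

**Definition 1.** Let $0\le\alpha_1<\alpha\le D$, $0\le\gamma<(1+2\alpha_1)/(1+2\alpha)$ and $M_1,M_2,M_3,\nu\ge0$. A measurable function $f$ belongs to $\mathcal H=\mathcal H(\alpha_1,\alpha,\gamma,M_1,M_2,M_3,D,\nu)$ if, for each $j\ge j_0$, there is a set $A_j$ of at most $M_32^{j\gamma}$ indices such that, for $1\le k\le 2^j$,

$$\omega\big([2^{-j}k,\,2^{-j}(k+\nu)]\big)\le\begin{cases}M_12^{-j\alpha_1},&k\in A_j,\\ M_22^{-j\alpha},&k\notin A_j.\end{cases}$$

Cai's definition also prescribes the value of the polynomial at $2^{-j}k$, so his class is contained in this one.

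**Definition 2.** Let $m$ be the largest integer strictly less than $\alpha>0$. The local Hölder class $\Lambda^\alpha(M,x_0,\delta)$ consists of the functions satisfying

$$|f^{(m)}(x)-f^{(m)}(x_0)|\le M|x-x_0|^{\alpha-m}\qquad\text{for }|x-x_0|<\delta.$$

This class grows as $\delta$ decreases, so we may take $(x_0-\delta,x_0+\delta)\subset(0,1)$.

### 3.2 Global Adaptivity

**Theorem 1** (Cai, 1999a, Theorem 4). *For every class $\mathcal H$ of Definition 1 with $\nu\ge N$,*

$$\sup_{f\in\mathcal H}E\|\hat f-f\|_2^2\le Cn^{-2\alpha/(1+2\alpha)} \tag{4}$$

*and*

$$\sup_{f\in\mathcal H}\frac1n\sum_{i=1}^nE\big(\hat f_i-f(i/n)\big)^2\le Cn^{-2\alpha/(1+2\alpha)}. \tag{5}$$

### 3.3 Local Adaptivity

Evaluation at a point requires definite versions of the wavelets. We take them to be bounded and right-continuous, which covers all continuous wavelets and the Haar wavelet.

**Theorem 2** (Cai, 1999a, Theorem 5). *Let $\phi$ and $\psi$ be bounded and right-continuous. Let $x_0\in(0,1)$, $0<\alpha\le D$ and $M>0$, with $\delta>0$ as in Definition 2. Then, for $n>N/\delta$,*

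$$\sup_{f\in\Lambda^\alpha(M,x_0,\delta)}E\big(\hat f(x_0)-f(x_0)\big)^2\le C\Big(\frac{\log n}{n}\Big)^{2\alpha/(1+2\alpha)}. \tag{6}$$

A lower bound on $n$ is implicit in the original statement: if no design point lies within $\delta$ of $x_0$, the supremum is infinite. The logarithm in (6) is the known price of pointwise adaptation (Lepski, 1990; Brown and Low, 1996).

### 3.4 Denoising Property

**Theorem 3.** *If $f\equiv0$, then with probability at least $1-e/L-eJ/n$ all the $\hat\theta_{jk}$ are zero.*

This is what the proof of Theorem 6 in Cai (1999a) establishes. The coarse coefficients $\tilde\xi_k$ are not thresholded, so the conclusion concerns the detail coefficients.

## 4 Concluding Remarks

The proofs of Theorems 1 and 2 use the value of $\lambda_*$ only through the inequality $\kappa(\lambda_*)>2\alpha/(1+2\alpha)$. They apply to any fixed $\lambda>1$ with this property, and $\lambda_*$ is the least constant that has it for every $\alpha>0$.

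A bound for single coefficients matters in Theorem 2. Bounding the risk of one coefficient by the oracle bound for its whole block loses a factor of $L$, and over a Hölder ball leads only to the rate $n^{-2\alpha/(1+2\alpha)}\log n$. Inequality (9) below avoids this loss. It also handles the local class of Definition 2 directly, whereas the proof in Cai (1999a) is written for functions that are Hölder on the whole interval.

Definition 1 applies to the periodic extension of $f$. For uniformly bounded functions it is enough to impose it on intervals inside $(0,1]$. Indeed, only $O(1)$ intervals per level are then exempt. By (9) and Lemma 1(ii), they add at most $CJL/n+C\sup|f|^2/n$ to the global risk.

## 5 Proofs

### 5.1 Preparatory Results

Write $r=2\alpha/(1+2\alpha)$ and $a\wedge b=\min(a,b)$. The following proposition contains all the probability needed for Theorems 1 and 2. It is proved in Section 5.5.

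**Proposition 1.** *Let $x=\theta+\sigma z$, where $z\sim N(0,I_m)$ and $m\le L$. Let $K=\{\|x\|^2>\lambda L\sigma^2\}$ and $\hat\theta=x\mathbf 1_K$. Suppose $1<\mu<\lambda$, and put $\eta=\sqrt\lambda-\sqrt\mu$. Then*

*(i)* $\quad E\|\hat\theta-\theta\|^2\le(2\lambda+2)L\sigma^2$;

*(ii)* $\quad \sigma^2E z_i^2\mathbf 1_K\le\Big(\sigma^2\wedge\dfrac{\|\theta\|^2}{\eta^2L}\Big)+\mu\sigma^2e^{-\kappa(\mu)L}\quad$ *for each $i$.*

We apply it with $\lambda=\lambda_*$. Since $0<r<1$, there is a $\mu\in(1,\lambda_*)$ with $\kappa(\mu)=r$, and then

$$e^{-\kappa(\mu)L}\le e\,n^{-r}. \tag{7}$$

For a subset $S$ of a block $B$, the error is the signal if the block is discarded and the noise if it is kept. Hence

$$E\|\hat\theta_S-\theta_S\|^2=\|\theta_S\|^2P(K^c)+\sigma^2\sum_{i\in S}Ez_i^2\mathbf 1_K. \tag{8}$$

The first term is at most $\|\theta_S\|^2$, and by (i) it is also at most $CL/n$. Bounding the second by (ii) and (7), we obtain

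$$E\|\hat\theta_S-\theta_S\|^2\le C\Big\{\Big(\|\theta_S\|^2\wedge\frac Ln\Big)+\frac{|S|}{L}\Big(\|\theta_B\|^2\wedge\frac Ln\Big)+\frac{|S|}{n^{1+r}}\Big\}. \tag{9}$$

The next lemma contains all the approximation theory. Let $\Phi(y)=1+\sum_{i\in\mathbb Z}|\phi(y-i)|$. This function has period 1 and is square integrable on $[0,1]$. It is bounded if $\phi$ is.

**Lemma 1.** *(i) For $j_0\le j<J$,*

$$\theta_{jk}^2\le(N+1)\,2^{-j}\omega(I_{jk})^2.$$

*(ii) Let $l\in\mathbb Z$ and $I=[(l+1-c-N)/n,\ (l+1-c)/n]$. Then $I$ contains $[l/n,(l+1)/n)$, and*

$$|f_n(x)-f(x)|\le\Phi(nx)\,\omega(I)$$

*for almost every $x\in[l/n,(l+1)/n)$. If $\phi$ is right-continuous, this holds for every such $x$.*

**Proof.** Let $p$ be a polynomial of degree less than $D$. We first recall why

$$\sum_{i\in\mathbb Z}p(i/n)\,\phi(nx-i)=p(x). \tag{10}$$

Truncate $p$ to a large interval and expand it in the orthonormal basis $\{\phi_{Ji}\}\cup\{\psi_{jk}:j\ge J\}$ of $L_2(\mathbb R)$. For basis functions supported inside that interval, the moment conditions make the coefficient of $\psi_{jk}$ zero and that of $\phi_{Ji}$ equal to $n^{-1/2}p(i/n)$. This gives (10) almost everywhere, and everywhere if $\phi$ is right-continuous.

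(i) Write $\psi_{jk}=\sum_iw_i\phi_{Ji}$, a finite sum with $\sum w_i^2=1$. The first and last terms cannot be cancelled at the outer ends of their supports. Hence $w_i\ne0$ implies $i/n\in I_{Ji}\subset I_{jk}$. By (2), (10) and the vanishing moments of $\psi$,

$$\theta_{jk}=\int_{\mathbb R}(f_n-p)\,\psi_{jk}=n^{-1/2}\sum_iw_i\,(f-p)(i/n).$$

The interval $I_{jk}$ contains at most $(N+1)n2^{-j}$ points $i/n$. Apply the Cauchy–Schwarz inequality and take the infimum over $p$.

(ii) By (2) and (10),

$$f_n(x)-f(x)=\sum_i(f-p)(i/n)\,\phi(nx-i)-(f-p)(x).$$

Only indices with $c\le nx-i<c+N$ contribute, and for these $i/n\in I$. Also $x\in I$, because $c\le0$ and $c+N\ge1$. Take absolute values and then the infimum over $p$. ∎

We also use two elementary formulas. First, let $a,b,t>0$, and let $h$ range over a geometric progression with ratio 2. Splitting the sum at $h=t^{1/(a+b)}$ leaves two geometric series, so

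$$\sum_h\big(h^a\wedge th^{-b}\big)\le C_{a,b}\,t^{a/(a+b)}. \tag{11}$$

Second, let $z\sim N(0,I_m)$ with $m\le L$. For $\mu>1$ put

$$W_\mu=\exp\Big\{\frac{\mu-1}{2\mu}\big(\|z\|^2-\mu L\big)\Big\}\ \ge\ \mathbf 1\{\|z\|^2>\mu L\}.$$

The product of $W_\mu$ and the $N(0,I_m)$ density equals $\mu^{m/2}e^{-(\mu-1)L/2}$ times the $N(0,\mu I_m)$ density. Therefore

$$EW_\mu\le e^{-\kappa(\mu)L},\qquad Ez_i^2W_\mu\le\mu e^{-\kappa(\mu)L}. \tag{12}$$

### 5.2 Proof of Theorem 1

Increasing $\gamma$ slightly only enlarges $\mathcal H$, so assume $\gamma>0$. Put $\beta=1+2\alpha_1-\gamma$ and $s=\beta/(\beta+\gamma)$. The condition on $\gamma$ says exactly that $s>r$. Since $\beta+\gamma\ge1$, also $\beta>r$.

Call $k$ *bad* at level $j$ if $k+c\in A_j$ modulo $2^j$, and *good* otherwise. As $\nu\ge N$, Definition 1 gives, for every $j\ge j_0$,

$$\sum_{k\text{ good}}2^{-j}\omega(I_{jk})^2\le C2^{-2j\alpha},\qquad \sum_{k\text{ bad}}2^{-j}\omega(I_{jk})^2\le C2^{-j\beta}. \tag{13}$$

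By Lemma 1(i), the good and bad parts of $\sum_k\theta_{jk}^2$ obey the same bounds.

Level $j$ has at most $2^j/L+1$ blocks, and at most $M_32^{j\gamma}$ of them contain a bad index. Split each $\|\theta_B\|^2$ into its good and bad parts, and use $(a+b)\wedge t\le(a\wedge t)+(b\wedge t)$. Summing over the blocks at level $j$ gives

$$\sum_B\Big(\|\theta_B\|^2\wedge\frac Ln\Big)\le C\Big(2^{-2j\alpha}\wedge\frac{2^j}{n}\Big)+\frac Ln+C\Big(2^{-j\beta}\wedge\frac{2^{j\gamma}L}{n}\Big).$$

Now use Parseval's identity and (9) with $S=B$, and sum over $j$ by (11):

$$E\|\hat f-f_n\|_2^2\le2^{j_0}\sigma^2+C\Big\{n^{-r}+\frac{JL}{n}+\Big(\frac Ln\Big)^{s}\Big\}\le Cn^{-r}.$$

By (3), this is (5).

As $l$ runs over one period, the intervals of Lemma 1(ii) run over one period of the $I_{Jk}$. Thus (13) at level $J$ gives

$$\|f_n-f\|_2^2\le\frac Cn\sum_{k=1}^n\omega(I_{Jk})^2\le C(n^{-2\alpha}+n^{-\beta})\le Cn^{-r}.$$

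The last two displays prove (4). ∎

### 5.3 Proof of Theorem 2

The Taylor polynomial of $f$ at $x_0$, of the degree $m<D$ in Definition 2, shows that

$$\omega(I)\le Mt^\alpha\qquad\text{if } I\subset[x_0-t,x_0+t]\text{ and }t<\delta. \tag{14}$$

In particular, Lemma 1(ii) gives $|f_n(x_0)-f(x_0)|\le Cn^{-\alpha}$.

At each level, at most $N+1$ integers $k$ satisfy $x_0\in I_{jk}$, and only these contribute at $x_0$. Let $R_j$ be the largest value of $2^jE(\hat\theta_{jk}-\theta_{jk})^2$ among them. Expand $\hat f-f_n$ at $x_0$ and apply Minkowski's inequality:

$$\big\{E(\hat f(x_0)-f(x_0))^2\big\}^{1/2}\le Cn^{-\alpha}+C2^{j_0/2}\sigma+C\sum_{j=j_0}^{J-1}R_j^{1/2}. \tag{15}$$

The first two terms are $O(n^{-r/2})$. To bound the sum, write $h=2^{-j}$.

If $(N+1)Lh\ge\delta$, then (9) gives $R_j\le CL/(nh)\le CL^2/n$. These levels together contribute at most $CJL/\sqrt n=O(n^{-r/2})$.

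Suppose instead that $(N+1)Lh<\delta$. Let $x_0\in I_{jk}$, and let $B$ be the block containing $k$. The interval $I_{jk}$ lies within $Nh$ of $x_0$, and every $I_{jl}$ with $l\in B$ lies within $(N+1)Lh$ of $x_0$. By Lemma 1(i) and (14),

$$\theta_{jk}^2\le Ch^{1+2\alpha},\qquad \|\theta_B\|^2\le C(Lh)^{1+2\alpha}.$$

Hence (9) with $S=\{k\}$ yields

$$R_j^{1/2}\le C\big\{g(h)+g(Lh)+n^{-r/2}(nh)^{-1/2}\big\},\qquad g(t)=t^\alpha\wedge\Big(\frac{L}{nt}\Big)^{1/2}.$$

Both $h$ and $Lh$ range over geometric progressions with ratio 2. By (11), the sums of $g(h)$ and of $g(Lh)$ are each at most $C(L/n)^{r/2}$. Finally, $\sum_{j<J}(2^j/n)^{1/2}\le C$. The right side of (15) is therefore at most $C(L/n)^{r/2}$, which proves (6). ∎

### 5.4 Proof of Theorem 3

If $f\equiv0$, then by (12) each block is kept with probability at most $EW_{\lambda_*}\le e^{-L}\le e/n$. There are at most $n/L+J$ blocks, and a union bound completes the proof. ∎

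### 5.5 Proof of Proposition 1

(i) This step is as in Cai (1999a). Thresholding moves $x$ by at most $\sigma\sqrt{\lambda L}$. Thus $\|\hat\theta-\theta\|^2\le2\lambda L\sigma^2+2\sigma^2\|z\|^2$, and we take expectations.

(ii) If $\|\theta\|\ge\eta\sigma\sqrt L$, the minimum in (ii) equals $\sigma^2$, and the claim follows from $Ez_i^2=1$. Otherwise, on $K$ the triangle inequality gives

$$\|z\|>\sqrt{\lambda L}-\eta\sqrt L=\sqrt{\mu L}.$$

So $\mathbf 1_K\le W_\mu$, and the claim follows from (12). ∎

This completes the proofs of Theorems 1–3.

### 5.6 The Oracle Inequality with Explicit Constants

The following result was not used above. We include it because it too can be proved without noncentral $\chi^2$ densities, by combining Chernoff's bound with convexity.

**Proposition 2** (Cai, 1999a, Proposition 1). *Let $x\sim N(\theta,\sigma^2I_L)$, $\lambda\ge4$ and $\hat\theta=x\mathbf 1\{\|x\|^2>\lambda L\sigma^2\}$. Then*

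$$E\|\hat\theta-\theta\|^2\le(2\lambda+2)\big(\|\theta\|^2\wedge L\sigma^2\big)+2\lambda L\sigma^2e^{-\kappa(\lambda)L}.$$

**Proof.** By scaling, take $\sigma=1$, and keep the notation of Proposition 1. Put

$$u=\frac{\lambda-1}{2\lambda},\qquad a=\frac{\lambda-1}{2}\|\theta\|^2,\qquad b=\kappa(\lambda)L.$$

Completing the square gives $Ee^{u(\|x\|^2-\lambda L)}=e^{a-b}$. Hence

$$P(K)\le1\wedge e^{a-b}\le e^{-b}+a/b.$$

The last inequality is trivial for $a\ge b$. For $0\le a\le b$ it holds because the convex function $a\mapsto e^{a-b}$ lies below its chord.

Since $\max(y,0)\le e^{uy}/u$ for real $y$, we have $\|z\|^2\mathbf 1_K\le\lambda L\mathbf 1_K+W_\lambda/u$. So (8) and (12) give

$$E\|\hat\theta-\theta\|^2\le\|\theta\|^2+\lambda L\,P(K)+\frac{e^{-b}}u\le\Big(1+\frac{\lambda(\lambda-1)}{2\kappa(\lambda)}\Big)\|\theta\|^2+\Big(\lambda L+\frac1u\Big)e^{-b}.$$

For $\lambda\ge4$ we have $1/u\le\lambda$ and $\log\lambda\le(\lambda-1)/2$, so that $2\kappa(\lambda)\ge(\lambda-1)/2$. The right side is therefore at most $(2\lambda+1)\|\theta\|^2+2\lambda Le^{-b}$. Combine this with Proposition 1(i). ∎

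## References

[1] Brown, L.D. & Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.

[2] Cai, T.T. (1999a). *Wavelet regression via block thresholding: adaptivity and the choice of block size and threshold level.* Technical Report 99-14, Department of Statistics, Purdue University.

[3] Cai, T.T. (1999b). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* **27**, 898–924.

[4] Cai, T.T. (2002). On block thresholding in wavelet regression: adaptivity, block size, and threshold level. *Statist. Sinica* **12**, 1241–1273.

[5] Cai, T.T. & Low, M.G. (2005). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. *Ann. Statist.* **33**, 184–213.

[6] Chesneau, C. (2008). Wavelet estimation via block thresholding: a minimax study under $L^p$ risk. *Statist. Sinica* **18**, 1007–1024.

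[7] Chesneau, C., Fadili, J. & Starck, J.-L. (2008). Stein block thresholding for image denoising. arXiv:0809.3486.

[8] Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.

[9] Donoho, D.L. & Johnstone, I.M. (1999). Asymptotic minimaxity of wavelet estimators with sampled data. *Statist. Sinica* **9**, 1–32.

[10] Hall, P., Kerkyacharian, G. & Picard, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.* **26**, 922–942.

[11] Hall, P., Kerkyacharian, G. & Picard, D. (1999). On the minimax optimality of block thresholded wavelet estimators. *Statist. Sinica* **9**, 33–49.

[12] Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.
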